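# A Majority Law for Secondary Control of Lossless Networked Microgrids Under Multi-Layer DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Secondary control of networked microgrids depends on measurement, communication and actuation channels, all of which are exposed to denial-of-service (DoS) attacks. This paper determines how much service each layer must retain. The plant is the nonlinear lossless droop or swing model with fixed voltages. It is assumed to stay phase cohesive, and its set points are held during outages. A channel *survives* if it is never blocked for good, although its outages may be arbitrarily long. A microgrid is *verifiable* if its measurement channel survives or its actuation outages are known to be bounded. We prove that some deterministic sampled-data protocol restores the frequency and shares power exactly, for every convergent load and every such attack, if and only if four conditions hold: all actuation channels survive, the surviving links form a connected graph, some measurement channel survives, and the verifiable microgrids hold a share $W>1/2$ of the droop capacity. When these conditions hold and $W<1$, the least possible asymptotic gain from the swing of a slowly varying load to the set-point error is exactly $W/(2W-1)$. A quorum protocol attains this gain without knowing the line parameters, the loads or any outage bound. The criterion also reduces the cheapest defence against permanent loss of channels to one linear program per layer.

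## I. Introduction

In a network of microgrids (MGs), droop control balances supply and demand at the cost of a frequency offset. Secondary control must remove the offset and keep the load shared in proportion to capacity [2], [3]. In a hierarchical implementation, each MG centre controller (MGCC) receives remote measurements, exchanges messages with other MGCCs, and sends commands to its generators. A denial-of-service (DoS) attacker can interrupt each of these three layers separately.

Existing guarantees fall into two groups. The first treats attacks on communication only, usually under the frequency and duration constraints of De Persis and Tesi [4]. It includes self-triggered consensus of integrators [5] and exponential convergence of distributed averaging control on the nonlinear power network [6]. Delays and switching links are treated in [7]. The second group includes the local layers, and the closest work is that of Ge, Chen and Teng [1], who formulated the three-layer problem. They model frequency and power as decoupled integrators, assume bounded outages on every channel, and obtain consensus up to an error that grows with the local outages. Their simulations suggest that actuation is the layer most worth protecting. They leave open both a more accurate network model and the allocation of attack and defence resources. Recent work on linear stabilisation learns the attack parameters online, but still assumes bounded outages [8].

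These results are sufficient conditions for particular controllers. They do not say which attacks defeat every controller. Known obstructions in frequency control concern particular decentralised integral laws [3], [9], [10], and the classical theory of missing acknowledgements concerns random packet loss [11].

This paper gives a necessary and sufficient condition for the three-layer problem. We use the nonlinear lossless network in its phase-cohesive regime and allow all deterministic sampled-data protocols. Commands are set points, whereas in [1] they are rates. The contributions are as follows.

1. Exact frequency restoration and power sharing for all convergent loads are characterised by four conditions on the channels (Theorem 1). The decisive one is a majority law: the MGs whose actuation can be verified must hold a share $W>1/2$ of the capacity.
2. A quorum protocol succeeds whenever any protocol does. It tolerates outages of arbitrary length on all layers at once, together with the permanent loss of channels that it cannot identify (Theorem 2).
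3. When the conditions hold and $W<1$, the optimal worst-case amplification of slow load fluctuations is exactly $W/(2W-1)$ (Theorem 3 and Corollary 1).
4. When the attacker pays to disable channels permanently, the cheapest defence of $n$ MGs spends $n$ units on actuation, between $n/2$ and $n-1$ on communication, and at most $2$ on measurement (Corollary 2).

The majority law comes from an interaction between two layers. A set point that has failed to arrive acts on the grid exactly like a local load. If the measurement channel of that MG is also down, no controller can tell the two apart, so an accurate controller has to compensate. When the attacker finally lets a command through, the error reverses its sign and is multiplied by $(1-W)/W$.

Several tools are borrowed. Weighted quorums and ordered ballots come from [12], [13], and bracketing an observation by two confirmations resembles the double collect of [14]. The contraction argument follows the theory of asynchronous iterations [15], [16]. The lower bounds use indistinguishable executions, as in [17], and a locking argument in the style of [18]. The overshoot recursion is the cobweb model [19], which also arises in real-time electricity pricing [20]. Here it is shown that a DoS attacker can impose it on every accurate protocol.

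Section II gives the model. Section III contains the main results, Section IV applies them to the test system of [1], and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Problem Statement

Let $\mathcal I=\{1,\dots,n\}$, $n\ge2$, index the MGs. MG $i$ has phase $\theta_i$, frequency deviation $\omega_i$, set-point deviation $s_i$ and droop coefficient $m_i>0$. Its active power output and local load, multiplied by $m_i$, are denoted by $y_i$ and $q_i$. Both are measured from a nominal proportional dispatch. The dynamics are

$$
\dot\theta_i=\omega_i,\qquad \tau_i\dot\omega_i+\omega_i=s_i-y_i,\qquad y_i=q_i+f_i(\theta), \tag{1}
$$

where $f_i(\theta)=m_i\sum_j b_{ij}\sin(\theta_i-\theta_j)$. The weights $b_{ij}=b_{ji}\ge0$ define a connected graph of tie lines. The case $\tau_i=0$ is the droop law used in [1], [2], and $\tau_i>0$ gives the swing equation used in [6], [10]. Both types may be present.

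The *capacity share* of MG $i$ is $w_i=m_0/m_i$, where $m_0=(\sum_j1/m_j)^{-1}$. We write

$$
w(X)=\sum_{i\in X}w_i,\qquad \bar x=\sum_iw_ix_i,\qquad \langle x,z\rangle=\sum_iw_ix_iz_i .
$$

The norm of this inner product is $\|\cdot\|$, and $|\cdot|$ is the maximum norm. Since $f(\theta)$ has weighted mean zero, the total load $\ell=\bar q$ equals $\bar y$ at all times.

Set points and loads take values in $[-R,R]^n$ for some $R>0$, and are piecewise continuous and right-continuous. The initial state is fixed, and $s=0$ on $[0,1)$.

*Assumption 1 (Phase Cohesiveness):* There is $\gamma<\pi/2$ such that, for all such $s$ and $q$, the solution stays in
$$\Theta=\{\theta:|\theta_i-\theta_j|\le\gamma\text{ whenever }b_{ij}>0\}.$$

*Remark 1:* Assumption 1 says that primary control keeps the network in step throughout the operating range. It holds for every network if $R$ and the initial deviation are small enough. Indeed, for $s=q=0$ the synchronous state is exponentially stable modulo rotation, and is therefore robust to small persistent inputs [21, Ch. 9].

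A load is *slowly varying* if $\sup_{0\le h\le1}|q(t+h)-q(t)|\to0$ as $t\to\infty$. Its *swing* is $\Delta=\limsup\ell-\liminf\ell$. A convergent load is slowly varying and has $\Delta=0$.

The objectives are those of [1], namely frequency restoration and proportional power sharing:

$$
\omega_i(t)\to0,\qquad y_i(t)-y_j(t)\to0\qquad\text{for all }i,j. \tag{2}
$$

The set point that achieves both is $s_i=\ell$. We therefore measure performance by

$$
J=\limsup_{t\to\infty}\ \max_i|s_i(t)-\ell(t)|. \tag{3}
$$

In a steady state, $s_i-\ell=\omega_i+(y_i-\ell)$ is the sum of the frequency error and the sharing error of MG $i$.

### B. Preliminaries on Network Settling

The next two lemmas are proved in the Appendix. The first says that the frequency reveals the power imbalance once the inputs have been nearly constant for a long time.

*Lemma 1:* Let Assumption 1 hold and put $p=s-q$. Suppose that $t_k\to\infty$ and that $p(t_k-u)-p(t_k)\to0$ uniformly for $u$ in bounded subsets of $[0,\infty)$. Then, for every $i$,

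$$
\omega_i(t_k)-\bar p(t_k)\to0,\qquad s_i(t_k)-y_i(t_k)-\bar p(t_k)\to0 .
$$

*Lemma 2:* Let Assumption 1 hold, let the load be slowly varying, and let $s$ change only at integer times. Then (2) holds if and only if $J=0$.

## III. Exact Frequency Regulation Against Multi-Layer DoS Attacks

We first model the attacks and state the criterion. We then construct a protocol, prove matching limits for all protocols, and derive the allocation of defence resources.

### A. Attack Modelling and Main Result

The MGCCs act at integer steps $t=0,1,\dots$ and are joined by an undirected communication graph $\mathcal G$. At step $t$ the three layers operate as follows, unless they are blocked.

- **Measurement.** MGCC $i$ receives the reading $(s_i(t),\omega_i(t),y_i(t))$.
- **Communication.** MGCC $i$ receives the message that each neighbour prepared at step $t-1$.
- **Actuation.** MGCC $i$ sends a command $c_i(t)\in[-R,R]$, which becomes the set point at time $t+1$. If it is blocked, the old set point is held.

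A sender is not told whether a transmission succeeded. An MG can acknowledge a command only through its measurement channel, which reports the set point in force.

An *attack* specifies which channels are blocked at which steps. A *protocol* is any family of deterministic rules that compute the command and messages of each MGCC from the time and from everything it has received. Memory, computation and message size are unrestricted. The rules may depend on the network, its initial state and the threat model defined next.

*Definition 1 (Threat Model):* A channel *survives* an attack if it is unblocked at infinitely many steps. A threat model consists of sets $\mathcal M\subseteq\mathcal I$ and $\mathcal T\subseteq\mathcal A\subseteq\mathcal I$, and a set $\mathcal E$ of links of $\mathcal G$. An attack is *compatible* with it if:

- the measurement channels of $\mathcal M$, both directions of each link in $\mathcal E$, and the actuation channels of $\mathcal A$ survive;
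- for some finite $\Phi$, which may depend on the attack, each actuation channel of $\mathcal T$ is unblocked at least once in any $\Phi$ consecutive steps.

Nothing is assumed about the other channels.

*Definition 2 (Verifiable Share):* The MGs in $\mathcal V=\mathcal M\cup\mathcal T$ are *verifiable*, and $W=w(\mathcal V)$.

*Definition 3 (Exactness):* A protocol is *exact* if (2) holds for every convergent load and every compatible attack.

**Theorem 1 (Majority Law):** Under Assumption 1, an exact protocol exists if and only if

- **(C1)** $\mathcal A=\mathcal I$;
- **(C2)** the graph $(\mathcal I,\mathcal E)$ is connected;
- **(C3)** $\mathcal M\neq\emptyset$;
- **(C4)** $W>1/2$.

The proof is completed in Section III-D.

*Remark 2:* The Persistency-of-Data-Flow condition of [1] bounds the outages of every channel of a connected network, so it gives (C1)–(C4) with $W=1$. More generally, if all actuation outages are bounded, one surviving measurement channel is enough. If no outage is known to be bounded, the measured MGs must hold a strict majority of the capacity.

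### B. Quorum-Based Control Algorithm

Fix a threshold $\beta\in(1/2,1]$. Each MGCC holds a *ballot* $(k,c)$, consisting of a round number $k$ and a proposed set point $c$. Ballots are ordered lexicographically. Attached to the ballot is a *log* of samples and receipts. Initially every ballot is $(1,0)$ and every log is empty.

A *certificate* in a log of the ballot $(k,c)$ consists of:

- $N=2n^2k+1$ samples, taken at steps $t_1<\dots<t_N$ with $t_{l+1}-t_l\ge k$;
- a *quorum* $\mathcal Q\subseteq\mathcal I$ with $w(\mathcal Q)\ge\beta$, each member of which has a receipt at a step $\le t_1$ and a receipt at a step $\ge t_N$.

**Algorithm 1** (MGCC $i$ at step $t$)

1. Adopt the largest of the own and the received ballots, say $(k,c)$. Take as the log the union of the own and received logs that are attached to this ballot.
2. If a reading has arrived, add the *sample* $(i,t,\omega_i(t))$.
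3. Add the *receipt* $(i,t)$ if a reading shows $s_i(t)=c$. Also add it if $i\in\mathcal T$ and the commands of steps $t-k,\dots,t-1$ were all sent under the present ballot.
4. If the log contains a certificate, select one by a fixed rule and let $\hat\omega$ be the median of its $N$ frequency values. Create and adopt the ballot $(k+1,\operatorname{sat}(c-\hat\omega))$ with an empty log. Here $\operatorname{sat}$ is the projection onto $[-R,R]$.
5. Send the value of the present ballot as the command. Send the ballot and its log to all neighbours.

The update in line 4 is ordinary integral action. The receipts ensure that a majority of the capacity was applying $c$ while the frequency was sampled. The median discards samples that the attacker has timed to fall in a transient.

### C. Convergence Analysis

**Theorem 2:** Let Assumption 1 and (C1)–(C3) hold, and let $1/2<\beta\le W$. For every slowly varying load and every compatible attack, Algorithm 1 gives

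$$
J\le\frac{\beta}{2\beta-1}\,\Delta. \tag{4}
$$

In particular, it is exact.

*Proof:* The ballot of an MGCC never decreases. Hence each MGCC creates at most one ballot of each round, and each round contains at most $n$ ballots.

*Step 1: the rounds advance.* Suppose that only finitely many ballots are ever created. By (C2), all MGCCs eventually hold the largest one, $(k,c)$. By (C1), all set points eventually equal $c$. Every MGCC in $\mathcal V$ then adds receipts at infinitely many steps, and by (C3) samples are added at infinitely many steps. By (C2), each entry eventually reaches every MGCC. A certificate with $\mathcal Q=\mathcal V$ therefore appears and produces a larger ballot, a contradiction.

The rounds are thus unbounded. By (C2), the round held by each MGCC tends to infinity. By (C1), so does the round of the last command delivered to each MG. Let $\ell^\circ$ be the midpoint of $[\liminf\ell,\limsup\ell]$, and put

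$$
E=\limsup_{k\to\infty}\ \max\{|c-\ell^\circ| : (k,c)\text{ is a ballot}\}\le 2R .
$$

It follows that

$$
\limsup_{t\to\infty}|s_i(t)-\ell^\circ|\le E\qquad\text{for all }i. \tag{5}
$$

*Step 2: the quorum applies the ballot.* Consider a certificate used in line 4 for a ballot $(k,c)$ with $k\ge\Phi$. A receipt $(j,t)$ of either kind implies $s_j(t)=c$. Between two of its receipts, MGCC $j$ holds the same ballot and sends only $c$. Hence

$$
s_j(t)=c\qquad\text{for all }j\in\mathcal Q,\ t\in[t_1,t_N]. \tag{6}
$$

*Step 3: most samples follow a quiet interval.* No ballot of round $k+2$ is created before step $t_N$. Otherwise the quorum that created it would share a member $j$ with $\mathcal Q$, because $\beta>1/2$. This MGCC would hold a ballot of round $k+1$ before $t_N$ and a ballot of round $k$ at or after $t_N$, which is impossible.

So at most $nk$ ballots other than $(1,0)$ exist before step $t_N$. The commands delivered to an MG belong to a nondecreasing sequence of ballots. Each set point therefore jumps at most $nk$ times in $[0,t_N]$, and there are at most $n^2k$ jumps in total.

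Call the $l$th sample *calm* if no set point jumps in $(t_l-k,t_l]$. These intervals are disjoint, so at least $n^2k+1$ of the $2n^2k+1$ samples are calm.

*Step 4: contraction.* The largest round in the network grows by at most one per step, so the sample times tend to infinity with $k$. Since the load is slowly varying, Lemma 1 applies to every sequence of calm samples with $k\to\infty$. The value $v$ of a calm sample taken at step $t_l$ thus satisfies
$$v=\bar s(t_l)-\ell(t_l)+o(1),$$
uniformly as $k\to\infty$. By (6),

$$
c-v-\ell^\circ=\ell(t_l)-\ell^\circ+\sum_{i\notin\mathcal Q}w_i\bigl(c-s_i(t_l)\bigr)+o(1).
$$

Using (5), the definition of $E$ and $w(\mathcal Q)\ge\beta$, we obtain

$$
|c-v-\ell^\circ|\le\Delta/2+2(1-\beta)E+o(1). \tag{7}
$$

More than half of the samples satisfy (7), so their median does too. The projection does not increase the distance to $\ell^\circ\in[-R,R]$. Every ballot of round $k+1$ arises in this way, and hence $E\le\Delta/2+2(1-\beta)E$. This gives $E\le\Delta/(2(2\beta-1))$.

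Finally, $J\le E+\Delta/2$ by (5), which proves (4). Exactness follows from Lemma 2. ∎

*Remark 3:* Algorithm 1 uses the shares $w_i$, the range $R$, the step counter, and each MGCC's knowledge of whether it belongs to $\mathcal T$. It does not use $\mathcal M$, $\mathcal E$, $\Phi$, $b_{ij}$ or $\tau_i$. With
$$\beta=\beta_0:=\min\{w(X):w(X)>1/2\},$$
one protocol is therefore exact for all threat models with the given $\mathcal T$ that satisfy (C1)–(C4). Frequency measurement errors of size at most $\delta$ add $\delta$ to (7), and hence $\delta/(2\beta-1)$ to (4).

### D. Limits of All Protocols

The lower bound also covers protocols that promise only an accuracy $\zeta\ge0$.

**Theorem 3:** Let Assumption 1 hold and let $0<W<1$. Suppose that a protocol guarantees $J\le\zeta$ for every convergent load and every compatible attack.

(a) For every $\epsilon$ with $\zeta<\epsilon\le R/12$, there are a compatible attack and a slowly varying load with $|q(t)|\le\epsilon$ for all $t$, such that

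$$
J\ \ge\ \begin{cases}R/4, & W\le1/2,\\[1mm] \min\Bigl\{R/4,\ \epsilon+\dfrac{\epsilon-\zeta}{2W-1}\Bigr\}, & W>1/2.\end{cases} \tag{8}
$$

(b) If $W\le1/2$, then $\zeta>0$. Thus no protocol is exact.

Let $\mathcal B=\mathcal I\setminus\mathcal V$, and put

$$
r=\frac{1-W}{W},\qquad x(t)=\frac1{1-W}\sum_{j\in\mathcal B}w_js_j(t).
$$

The attacks used in the proof always block the measurement channels of $\mathcal B$. They also block the actuation channels of $\mathcal B$, except at chosen steps called *deliveries*. All other channels are left alone. Such an attack is compatible as soon as it has infinitely many deliveries.

*Lemma 3 (Forced Response):* Run the protocol of Theorem 3 under an attack of this form with no delivery at any step $\ge T$. Suppose that $q(t)=\ell_0\mathbf 1$ for $t\ge T$. Suppose also that $|\ell_0|$, $|s_j(T)|$ and $|c_j(t)|$ are at most $R/3$ for all $j\in\mathcal B$ and $t\ge T$. Let $c^*$ be a cluster point of $(c_j(t))_{j\in\mathcal B}$, and put $x^*=(1-W)^{-1}\sum_{j\in\mathcal B}w_jc_j^*$. Then

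$$
\Bigl|x^*-\Bigl(\frac{\ell_0}{W}-r\,x(T)\Bigr)\Bigr|\le\frac{\zeta}{W}. \tag{9}
$$

*Proof:* Choose steps $T\le u_1<u_2<\cdots$ along which the commands to $\mathcal B$ converge to $c^*$. For $j\in\mathcal B$, let $s'_j$ equal $s_j$ before time $u_1+1$, and equal $c_j(u_l)$ on $[u_l+1,u_{l+1}+1)$. Consider a second execution with additional deliveries at the steps $u_l$ and with the load

$$
q_j'=q_j+s_j'-s_j\quad(j\in\mathcal B),\qquad q_i'=q_i\quad(i\in\mathcal V).
$$

This load is bounded by $R$ and converges, and the second attack is compatible.

The two executions have the same commands and messages. Indeed, suppose that they agree before step $t$. On $[0,t+1)$, the second execution then has set points $s'_j$ in $\mathcal B$ and $s_i$ in $\mathcal V$, so $s-q$ is the same in both. By (1), the phases and frequencies coincide. The readings of $\mathcal V$ at step $t$ therefore coincide, while those of $\mathcal B$ are blocked. Hence the commands and messages agree at step $t$.

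In the second execution, $s_j'\to c_j^*$, and the total load tends to $\ell_0+(1-W)(x^*-x(T))$. By the guarantee, every $c_j^*$ is within $\zeta$ of this limit. Averaging over $\mathcal B$ gives $|Wx^*-\ell_0+(1-W)x(T)|\le\zeta$, which is (9). ∎

*Proof of Theorem 3:* Fix $\epsilon\in(\zeta,R/12]$ and numbers $\epsilon_k\in(0,\epsilon]$. We construct an attack and a load $q=\ell\mathbf 1$, with $\ell(0)=0$, in stages. Stage $k$ starts at step $T_k$, where $T_1=0$. Its only delivery is at its last step, $T_{k+1}-1$. Put $x_k=x(T_k)$, and call the stage *wild* if $|s_j(T_k)|>R/3$ for some $j\in\mathcal B$.

A wild stage lasts one step and keeps the load constant.

In any other stage, put $\ell_k=-\epsilon_k$ if $x_k\ge0$, and $\ell_k=\epsilon_k$ otherwise. Move $\ell$ linearly to $\ell_k$ during $[T_k,T_k+k]$, and then keep it constant. Consider how the execution would continue if there were no further delivery.

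- If some command to $\mathcal B$ at a step $\ge T_k+k$ exceeds $R/3$ in modulus, deliver at that step. The next stage is then wild.
- Otherwise Lemma 3 applies with $T=T_k+k$. By the choice of sign, $|\ell_k/W-rx_k|=\epsilon_k/W+r|x_k|$. Deliver at a step $\ge T_k+k$ at which the commands to $\mathcal B$ are within $2^{-k}$ of a cluster point. Then

$$
|x_{k+1}|\ \ge\ r|x_k|+\frac{\epsilon_k-\zeta}{W}-2^{-k}. \tag{10}
$$

Every stage is finite, so the attack is compatible. The load is bounded by $\epsilon$ and has slope at most $2\epsilon/k$ in stage $k$, so it is slowly varying.

If infinitely many stages are wild, then $J\ge R/3-\epsilon\ge R/4$. The only alternative is that (10) and $|x_k|\le R/3$ hold for all large $k$.

For (a), take $\epsilon_k=\epsilon$. If $W\le1/2$, then $r\ge1$ and (10) forces $|x_k|\to\infty$, so the alternative is impossible. If $W>1/2$, the alternative gives

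$$
\liminf_{k\to\infty}|x_k|\ge\frac{\epsilon-\zeta}{W(1-r)}=\frac{\epsilon-\zeta}{2W-1}.
$$

At time $T_k+k$ we have $\max_j|s_j-\ell|\ge|x_k-\ell_k|=|x_k|+\epsilon$. This proves (8).

For (b), suppose that $\zeta=0$ and take $\epsilon_k=\epsilon/k$. The load now either tends to zero or is eventually constant, so it converges. Since $r\ge1$ and $\sum_k\epsilon_k=\infty$, the alternative is again impossible. Hence $J\ge R/4$ for a convergent load, which contradicts $\zeta=0$. ∎

*Proposition 1:* Under Assumption 1, no protocol is exact if (C1), (C2) or (C3) fails.

*Proof:* See Appendix C. ∎

*Proof of Theorem 1:* Sufficiency is Theorem 2 with $\beta=W$. Conversely, if an exact protocol exists, Proposition 1 gives (C1)–(C3). In particular $W>0$, and then Lemma 2 and Theorem 3(b) give (C4). ∎

**Corollary 1 (Optimal Gain):** Let Assumption 1 and (C1)–(C4) hold, with $W<1$. The least $g$ for which some protocol guarantees $J\le g\Delta$, for all slowly varying loads and all compatible attacks, is

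$$
g^\star=\frac{W}{2W-1}.
$$

*Proof:* Algorithm 1 with $\beta=W$ attains $g^\star$. A protocol with gain $g$ satisfies the hypothesis of Theorem 3 with $\zeta=0$. For small $\epsilon$, (8) then gives $2\epsilon g^\star\le J\le g\Delta\le2\epsilon g$. ∎

*Remark 4:* The attack in Theorem 3 never touches the communication layer, and the proof applies unchanged to a centralised controller. Giving up exactness does not remove the threshold either. If $W\le1/2$ and a protocol has accuracy $\zeta<R/12$ for convergent loads, then load fluctuations of any amplitude above $\zeta$ can drive its error to $R/4$.

### E. Allocation of Defence Resources

Let $\mathcal G$ be connected and let $\mathcal T=\emptyset$. Temporary outages cost the attacker nothing. By spending $h_\mu\ge0$ on a measurement channel, link or actuation channel $\mu$, the defender makes $h_\mu$ the price of disabling it permanently. The attacker can afford any set of total price below $1$, and the protocol is not told which set is chosen.

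**Corollary 2 (Optimal Defence):** Under Assumption 1, some protocol is exact against all such attacks if and only if:

1. every actuation channel has price at least $1$;
2. every cut of $\mathcal G$ has total price at least $1$;
3. the measurement channels of every set $X$ with $w(X)\ge1/2$ have total price at least $1$.

The cheapest defence therefore solves a separate linear program for each layer. It spends $n$ on actuation, between $n/2$ and $n-1$ on communication, and between $1$ and $2$ on measurement.

*Proof:* The three conditions say that no affordable set violates (C1), (C2) or (C4). Here (C4) implies (C3). Necessity follows from Theorem 1, and sufficiency from Remark 3.

Summing condition 2 over the $n$ single-vertex cuts counts each link twice, which gives the lower bound $n/2$. Price $1$ on the links of a spanning tree gives the upper bound $n-1$. For measurement, $X=\mathcal I$ gives the lower bound $1$, and the prices $2w_i$ satisfy condition 3 at total cost $2$. ∎

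## IV. Results

We evaluate the formulas on the data of the test system in [1], with the network modelled by (1) under Assumption 1. Its four MGs are rated at 80, 80, 70 and 35 kW and communicate over a ring. We take droop coefficients inversely proportional to the ratings, and $\mathcal T=\emptyset$.

### A. Impact of Losing Measurement Channels

Suppose that (C1) and (C2) hold. Theorem 1 and Corollary 1 give the following values.

| Measurement channels lost | $W$ | Optimal gain $g^\star$ |
|---|---|---|
| MG 4 | 230/265 | 1.18 |
| MG 3 | 195/265 | 1.56 |
| MG 1 or MG 2 | 185/265 | 1.76 |
| MGs 3 and 4 | 160/265 | 2.91 |
| MG 4 and one of MGs 1, 2 | 150/265 | 4.29 |
| Any two of MGs 1, 2, 3 | at most 115/265 | no exact protocol |

The loss of two measurement channels may thus be tolerable or fatal, depending on the capacity behind them.

### B. Protection of the Three Layers

The cheapest defence spends $1$ on each actuation channel and $1/2$ on each link of the ring. The minimal sets with $w(X)\ge1/2$ are the three pairs among MGs 1, 2 and 3. Their measurement channels therefore receive $1/2$ each, and that of MG 4 receives nothing. The totals for actuation, communication and measurement are $4$, $2$ and $3/2$. In this cost model, the priority of actuation that [1] observed in simulation follows from Corollary 2.

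## V. Conclusion

For lossless, phase-cohesive networked MGs with held set points, we have characterised the threat models of Definition 1 under which a deterministic protocol can restore the frequency and share power exactly. Every actuation channel must survive, the surviving links must be connected, some measurement must arrive, and a strict majority of the capacity must be verifiable. For $1/2<W<1$, the optimal amplification of slow load fluctuations is $W/(2W-1)$.

The guarantees are asymptotic. The rounds and logs of Algorithm 1 grow with time, and no convergence rate is claimed. The necessity proofs for (C2) and (C4) use loads that converge without becoming constant, and the proof for (C2) also uses the sampling of the measurements. Links that survive in one direction only, lossy lines, and randomised protocols whose commands are hidden from the attacker remain to be studied.

## Appendix: Proofs

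### A. Proof of Lemma 1

It suffices to prove the claim along a subsequence of any given subsequence. Since $p$ and $f$ are bounded, so is $\omega$. Hence $\theta$ is Lipschitz, and so is $\omega_i$ when $\tau_i>0$. When $\tau_i=0$, we have $\omega_i=p_i-f_i(\theta)$.

By the Arzelà–Ascoli theorem, we may assume that $p(t_k)\to p^*$ and that $\theta(t_k+\cdot)-\bar\theta(t_k)\mathbf 1$ and $\omega(t_k+\cdot)$ converge locally uniformly on $(-\infty,0]$. The limit, again written $(\theta,\omega)$, solves (1) with the constant input $s-q=p^*$. It stays in $\Theta$ and has bounded $\omega$.

Put $\nu=\omega-\bar p^*\mathbf 1$ and $G(\theta)=f(\theta)-p^*+\bar p^*\mathbf 1$. Then $\tau_i\dot\nu_i+\nu_i=-G_i(\theta)$ and $\langle G,\mathbf 1\rangle=0$. With respect to $\langle\cdot,\cdot\rangle$, the field $G$ is the gradient of

$$
U(\theta)=-m_0\sum_{i<j}b_{ij}\cos(\theta_i-\theta_j)-\langle p^*-\bar p^*\mathbf 1,\theta\rangle .
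$$

This function depends only on phase differences, and it is bounded and convex on the convex set $\Theta$. The energy $H=U+\frac12\sum_iw_i\tau_i\nu_i^2$ is bounded and satisfies $\dot H=-\|\nu\|^2$. Hence $\nu$ is square integrable on $(-\infty,0]$.

The equations show that $\dot\nu$ and $\ddot\nu$ are bounded. By Barbalat's lemma, $\nu$ and $\dot\nu$ tend to zero as $t\to-\infty$, and hence so does $G(\theta(t))$. By convexity,

$$
H(0)\ge U(\theta(0))\ge U(\theta(t))+\langle G(\theta(t)),\theta(0)-\theta(t)\rangle .
$$

The last term tends to zero, because $G$ has mean zero and the phase differences are bounded. Thus $H(0)\ge\lim_{t\to-\infty}H(t)$, which forces $\nu\equiv0$ and $G(\theta(t))\equiv0$. At $t=0$ these are the two claims, since $s-y=p-f(\theta)$. ∎

### B. Proof of Lemma 2

If $J=0$, then $p=s-q$ is slowly varying and $\bar p=\bar s-\ell\to0$. Lemma 1 applies along every sequence tending to infinity. It gives $\omega\to0$ and $y-s\to0$, and hence (2).

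Conversely, (2) and $\bar y=\ell$ give $y_i-\ell\to0$. For integer $t$, integration of (1) gives

$$
s_i(t)=\int_t^{t+1}(y_i+\omega_i)\,du+\tau_i\bigl(\omega_i(t+1)-\omega_i(t)\bigr).
$$

Since $\ell$ is slowly varying, $s_i-\ell\to0$. ∎

### C. Proof of Proposition 1

If $i\notin\mathcal A$, block its actuation channel permanently. Then $s_i\equiv0$, and $J>0$ for any constant load with $\ell\neq0$. If $\mathcal M=\emptyset$, block all measurement channels permanently. The set points then do not depend on the load, so they cannot give $J=0$ for two different constant values of $\ell$.

Now suppose that (C2) fails and that some protocol is exact. Let $\mathcal I_1$ be a component of $(\mathcal I,\mathcal E)$ and let $\mathcal I_2$ be its complement. Block all links between them permanently, and block nothing else. Fix a small $\eta\in(0,R]$, to be specified below, and put $z(t)=\max\{|s(t)|,|\omega(t)|,|y(t)|\}$. For any convergent load $\ell\mathbf 1$ with $0\le\ell\le\eta/2$, exactness and Lemma 2 give $z(t)\le\eta$ for all large $t$.

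*Step 1: two executions with small signals.* Let $X_0$ be the execution with zero load, and put $t_0=0$. Given $X_k$ and $t_k$, choose an integer $T_k>t_k$ such that $z\le\eta$ on $[T_k,\infty)$ in $X_k$. Obtain $X_{k+1}$ by adding $2^{-k-2}\eta$ to every load from time $T_k$ on. If $z(t_{k+1})>\eta$ in $X_{k+1}$ for some $t_{k+1}\ge T_k$, repeat the construction.

The construction must stop. Otherwise the limiting load would converge and lie in $[0,\eta/2]$, while its execution would have $z>\eta$ at arbitrarily late times.

We thus obtain executions $X$ and $X'$ that coincide before an integer $T$ and satisfy $z\le\eta$ from $T$ on. Their set points converge to two different multiples of $\mathbf 1$. At time $T$ they have the same phases, the same set points, and the same $\omega_i$ wherever $\tau_i>0$. Also, $|f(\theta(T))|=|y(T)-q(T)|\le2\eta$.

*Step 2: splicing.* Let a star denote the signal of $X$ for $i\in\mathcal I_1$ and that of $X'$ for $i\in\mathcal I_2$. Put $a_i^*=(s_i^*-y_i^*-\omega_i^*)/\tau_i$ if $\tau_i>0$, and $a_i^*=0$ otherwise. For each integer $t\ge T$, let $\vartheta_i$ on $[t,t+1]$ be the polynomial of degree at most four with

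$$
\vartheta_i(t)=\vartheta_i(t+1)=\theta_i(T),\quad \dot\vartheta_i(t)=\omega_i^*(t),\quad \dot\vartheta_i(t+1)=\omega_i^*(t+1),\quad \ddot\vartheta_i(t)=a_i^*(t).
$$

The pieces form a continuously differentiable function on $[T,\infty)$. Keep the common load before $T$, and on each $[t,t+1)$ define

$$
q_i=s_i^*-\tau_i\ddot\vartheta_i-\dot\vartheta_i-f_i(\vartheta).
$$

On each piece, $\vartheta_i-\theta_i(T)$ is a fixed linear function of the data $\omega_i^*(t)$, $\omega_i^*(t+1)$ and $a_i^*(t)$. Since $f$ is Lipschitz, $|q|\le K\eta$ with $K$ depending only on the network. Choose $\eta$ so that $K\eta\le R$. Moreover, $s^*$ converges and $\omega^*,a^*\to0$, so this load converges.

With the set points $s^*$ and this load, $\vartheta$ solves (1) from time $T$ on, and the reading of MG $i$ at each step is $(s_i^*,\omega_i^*,y_i^*)$. No message passes between the two groups. By induction on the steps, the MGCCs of $\mathcal I_1$ behave as in $X$ and those of $\mathcal I_2$ behave as in $X'$, so the set points are indeed $s^*$. Their limits differ between the groups. Hence $J>0$ for a convergent load, which contradicts exactness by Lemma 2. ∎
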